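\documentclass{llncs}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\complex}{{\mathbb{C}}}
\newcommand{\field}{{\mathbb{K}}}
\newcommand{\proj}{{\mathbb{P}}}
\newcommand{\stem}{{\mathsf{stem}}}
\newcommand{\exit}{{\mathsf{exit}}}
\newcommand{\post}{{\mathsf{post}}}
\newcommand{\casc}{{\mathrm{Casc}}}
\newcommand{\cic}{{\mathrm{CIC}}}
\newcommand{\csc}{{\mathrm{CSC}}}
\newcommand{\cart}{{\mathcal{C}}}
\newcommand{\ideal}[1]{\langle #1 \rangle}

\title{A Complete Invariance Condition of Linear Degree for
Polynomial Lasso Programs over the Complex Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Complete Invariance Condition of Linear Degree}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give an invariance condition for polynomial lasso programs that is
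sound and complete over the complex numbers.  Leike and Tiwari proved
their template-based condition complete under five premises, among them
radical ideals, deterministic transitions and trivial guards.  Our
condition adds auxiliary templates and needs none of these premises: it
accepts every conjunction of polynomial equalities that is inductive
over $\complex$.  For $n$ variables, and programs and invariants of
degree at most $\Delta \geq 2$, its identities have degree at most
$(2n+2)\Delta$, with $\Delta^{O(n)}$ auxiliary polynomials for each
entailment.  Conditions that place a power of the conclusion in the ideal
of the hypotheses need degree exponential in $n$.  The proof rests on a
form of the Nullstellensatz in which the bound on the degree of the
auxiliary polynomials is exactly optimal.  We also obtain a synthesis
condition that is complete relative to the complex invariants fitting a
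given template.
\end{abstract}


\section{Introduction}
\label{sec-introduction}

Template-based methods find a loop invariant by solving a constraint on
its unknown coefficients.  The constraint says that the entailments
required of an invariant have algebraic proofs of a prescribed shape.  If
the program has unknown coefficients as well, the same constraint
synthesizes it.  Such a method is judged by two things: which invariants
have proofs of that shape, and how large the proofs are.

We study these questions for polynomial lasso programs, which are loops
whose initial states, transitions and exit condition are given by
polynomial equalities.  Leike and Tiwari~\cite{LT14} defined an
invariance condition for these programs.  Their main theorem says that it
accepts every polynomial $p$ that is an invariant over the complex
numbers, under five premises: (1) the transitions are deterministic,
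(2) the stem and $p$ generate radical ideals, (3) the exit condition has
one generator, (4) all guards are trivial, and (5) the monomial ordering
is lexicographic with the primed variables first.  In a remark they admit
guards and a second conjunct, provided that the conjuncts and each guard
form a Gröbner basis of a radical ideal.  Their synthesis condition is
incomplete even under these premises, because they have no degree bound
for one of its multipliers.

There is a standard way to dispose of the premises.  By Hilbert's
Nullstellensatz, some \emph{power} of the conclusion of a valid
entailment lies in the ideal of its hypotheses.  But the degree of such
an identity is exponential in the number of
variables~\cite{Brownawell87,Kollar88}.  For $n$ variables and degree
$\Delta$, the generic templates then have $\Delta^{\Theta(n^2)}$
coefficients.

We show that all five premises can be removed while the degree stays
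linear.  In place of one identity we use a triangular system of
identities, which we call a \emph{cascade}.  To prove that $f$ vanishes
wherever $p_1, \ldots, p_r$ do, a cascade lists polynomials
$u_1, \ldots, u_K$, the last of which is $1$, such that $f u_i$ is a
combination of the $p_l$ and the earlier $u_j$.  A cascade of length one
is an ideal membership, the shape of proof used in~\cite{LT14}.

Our central result (Theorem~\ref{thm-cascade}) is that every entailment
valid over $\complex$ has a cascade with
\[
\deg u_i \leq (d_1 - 1) + \dots + (d_m - 1).
\]
Here $d_1 \geq d_2 \geq \dots$ are the degrees of the hypotheses, and $m$
is the smaller of the number of hypotheses and the number of variables.
Nothing is assumed about multiplicities, dimensions or zeros at infinity.
The resulting invariance condition is complete over $\complex$ for all
polynomial lasso programs and all conjunctions
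(Theorem~\ref{thm-completeness}).  Its identities have degree at most
$(2n+2)\Delta$, and each entailment contributes $\Delta^{O(n)}$ unknowns
per hypothesis.  It involves no Gröbner basis, so it carries over to
programs with unknown coefficients, where it supplies the missing degree
bounds (Theorem~\ref{thm-synthesis}).

Two lower bounds complement this.  The displayed bound is attained for
every choice of the degrees (Theorem~\ref{thm-optimal}).  Moreover, there
are programs for which every proof by ideal membership of powers has
exponential degree, whichever invariant it uses
(Theorem~\ref{thm-one-step}).

The approach has limits.  As in~\cite{LT14}, completeness refers to
invariants over $\complex$; the condition is sound for real executions,
but it rejects invariants that are inductive only over $\reals$.  The
degree and the number of conjuncts of the invariant must be chosen in
advance.  Finally, a cascade can be exponentially long, and
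Theorem~\ref{thm-optimal} shows that this is unavoidable.


\section{Related Work}
\label{sec-related-work}

Sankaranarayanan, Sipma and Manna introduced templates for polynomial
equality invariants~\cite{SSM04}.  Leike and Tiwari generalized their
condition and proved the completeness criterion that we
improve~\cite{LT14}.

A second group of methods computes fixed points.  Müller-Olm and Seidl
propagate polynomials backwards~\cite{MOS04}, Rodríguez-Carbonell and
Kapur iterate on ideals~\cite{RCK07}, and Colón replaces ideals by vector
spaces of bounded degree~\cite{Colon07}.  Bayarmagnai, Mohammadi and
Prébet find all invariants in a given vector space for loops with
polynomial updates and disequality guards, and they synthesize such
loops~\cite{BMP24,BMP25}.  Their invariants need not be inductive, but
their computations follow a chain of ideals whose general length bound is
Ackermannian.  Our result concerns inductive invariants and allows
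arbitrary algebraic transitions.

Chatterjee et al.~\cite{CFGG20} and Goharshady et al.~\cite{GHMM23} work
over the reals and admit inequalities.  Their methods are semi-complete:
they succeed, under the hypotheses stated there, once the degree of the
certificates is large enough.  The bound of Lombardi, Perrucci and Roy
for the real Nullstellensatz is a tower of five
exponentials~\cite{LPR20}.

For the complex Nullstellensatz, singly exponential degree bounds are due
to Brownawell~\cite{Brownawell87}, Kollár~\cite{Kollar88} and
Jelonek~\cite{Jelonek05}, and they are optimal.  Linear bounds are
classical for systems that have no zeros even at
infinity~\cite{Lazard83}.  Giusti, Heintz and Sabia compress the
multipliers of exponential degree into straight-line
programs~\cite{GHS93}.  Thus certificates of size $\Delta^{O(n)}$ are not
new in themselves; our contribution is the linear degree.

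Reusing derived polynomials of small degree is the idea of the polynomial
calculus of Clegg, Edmonds and Impagliazzo~\cite{CEI96}, and of the last
fall degree of Huang, Kosters and Yeo~\cite{HKY15}.  A cascade adds
division by the conclusion to this idea.  We know of no earlier linear
degree bound for such derivations that holds for all systems over
$\complex$.

Our proof is closest in spirit to the work of Ein and
Lazarsfeld~\cite{EL99}, who derive an effective Nullstellensatz from
multiplier ideals, and to the use of their jumps by Ein, Lazarsfeld,
Smith and Varolin~\cite{ELSV04}.  We work in positive characteristic,
with a variant of the test ideals of Blickle, Musta\c{t}\u{a} and
Smith~\cite{BMS08}.  From them we take the observation that Frobenius
roots have generators of small degree.  We keep the whole filtration as
the certificate, and we sharpen the degree count so that each hypothesis
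costs $d_l - 1$.


\section{Preliminaries}
\label{sec-preliminaries}

An \emph{algebraic assertion} is a conjunction
$p_1 = 0 \land \dots \land p_r = 0$ of polynomial equalities, which we
identify with the tuple $p = (p_1, \ldots, p_r)$.  We assume $r \geq 1$
and write \emph{true} as $0 = 0$.  The notation
$p \models_\complex f = 0$ means that $f$ vanishes at every common
complex zero of $p$.

A \emph{form} is a homogeneous polynomial; zero counts as a form of every
degree.  For a polynomial ring or homogeneous ideal $E$, we write $[E]_c$
for the space of its forms of degree $c$.  The \emph{saturation}
$I : F^\infty$ consists of all $h$ such that $F^\mu h \in I$ for some
$\mu$.  One $\mu$ works for all $h$.  Over $\complex$, the zero set of
the saturation is the Zariski closure of the set of zeros of $I$ at which
$F \neq 0$.  We use these facts, Hilbert's Nullstellensatz and elementary
dimension theory as in~\cite{CLO15}, together with the following theorem.

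\begin{theorem}[Bertini {\cite[III.10.9 and III.10.9.2]{Hartshorne77}}]
\label{thm-bertini}
Let $Y \subseteq \proj^\nu(\complex)$ be a smooth quasi-projective
variety, and let $W$ be a vector space of forms of one degree without a
common zero on $Y$.  Then a general member of $W$ vanishes transversally
on $Y$.
\end{theorem}

The next lemma is the usual passage from finite fields to $\complex$.

\begin{lemma}[Transfer]\label{lem-transfer}
Consider a finite system of polynomial equations with coefficients in a
finitely generated subring $R \subseteq \complex$, and let
$q_0 \geq 1$.  Suppose that for every homomorphism from $R$ to a finite
field $\kappa$ of characteristic greater than $q_0$, the image of the
system has a solution in $\kappa$.  Then the system has a solution in
$\complex$.
\end{lemma}
\begin{proof}
Otherwise $1$ is a polynomial combination of the equations over
$\complex$ and, by linear algebra, over the fraction field of $R$.  So
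some nonzero $a \in R$ is such a combination over $R$.  The ring
$R[1/(a \cdot q_0!)]$ is nonzero and finitely generated.  Its quotient by
a maximal ideal is therefore a finite field.  This field has
characteristic greater than $q_0$, and $a$ is nonzero in it, so it
contains no solution. \qed
\end{proof}

\begin{definition}[Cartier Operator]\label{def-cartier}
Let $\kappa$ be a finite field of characteristic $q$ and let
$S = \kappa[x_0, \ldots, x_\nu]$.  Every $h \in S$ has a unique expansion
$h = \sum_\beta h_\beta^q x^\beta$ with $h_\beta \in S$ and
$\beta \in \{0, \ldots, q-1\}^{\nu+1}$.  We put
$\cart(h) = h_{(q-1, \ldots, q-1)}$.
\end{definition}

\begin{lemma}\label{lem-cartier}
The map $\cart$ is additive and has the following properties.
\begin{enumerate}
\item $\cart(a^q h) = a \, \cart(h)$ and
  $\cart\big((x_0 \cdots x_\nu)^{q-1}\big) = 1$.
\item $\cart(\partial h / \partial x_i) = 0$ for all $h$ and $i$.
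\item If $h$ is a form of degree $c$, then $\cart(h)$ is zero or a form
  of degree $(c - (\nu+1)(q-1))/q$.
\end{enumerate}
In particular, $\cart$ maps homogeneous ideals onto homogeneous ideals.
\end{lemma}
\begin{proof}
Additivity and items 1 and 3 follow from the uniqueness of the expansion.
For item 2, the derivative of $x^\gamma$ has an $x_i$-exponent congruent
to $q - 1$ only if $q$ divides $\gamma_i$, and then the derivative is
zero. \qed
\end{proof}

A \emph{template} over $(A, V)$ is a polynomial in the variables $V$
whose coefficients lie in $\reals[A]$.  Its degree is its degree in $V$.
It is \emph{generic} if every monomial up to that degree has a fresh
unknown as its coefficient.  An assignment $\alpha : A \to \reals$ turns
a template $\Psi$ into a polynomial $\tilde\alpha(\Psi)$.  An identity
between templates stands for the equations obtained by comparing
coefficients.


\section{Polynomial Lasso Programs}
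\label{sec-lasso}

We use the programs of~\cite{LT14}, and we allow invariants with several
conjuncts.

\begin{definition}[Polynomial Lasso Program]\label{def-lasso}
A \emph{polynomial lasso program} is a tuple
$L = (V, \stem, \mathcal{T}, \exit)$.  Here $V$ is a set of $n \geq 1$
variables, $\stem$ and $\exit$ are algebraic assertions over $V$, and
$\mathcal{T}$ is a finite set of algebraic assertions over $V \cup V'$,
the \emph{transitions}.  All coefficients are real.

An \emph{execution} is a finite or infinite sequence of points of
$\reals^n$ that starts in $\stem$, in which consecutive points satisfy
some transition, and in which a point satisfies $\exit$ exactly if it is
the last one.  The program is \emph{partially correct} for an assertion
$\post$ if all finite executions end in $\post$.
\end{definition}

A transition may have any number of guards, and it need not determine the
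next state.

\begin{definition}[Complex Invariant]\label{def-invariant}
A tuple $\psi = (\psi_1, \ldots, \psi_k)$ of polynomials in $\reals[V]$
is a \emph{complex invariant} of $L$ if, for all $i$ and all
$\tau \in \mathcal{T}$,
\begin{enumerate}
\item $\stem \models_\complex \psi_i(V) = 0$, and
\item $\psi(V) = 0 \land \tau(V, V') \land \neg\exit(V)
  \models_\complex \psi_i(V') = 0$.
\end{enumerate}
\end{definition}

For $k = 1$ this is the notion in the completeness theorem
of~\cite{LT14}.  A complex invariant vanishes along every execution, by
induction on the number of steps.  The exit condition fails exactly if
one of its polynomials is nonzero.  Hence the second requirement is
equivalent to
\begin{equation}\label{eq-consecution}
(\psi, \tau) \models_\complex s(V) \cdot \psi_i(V') = 0
\quad \text{for every polynomial $s$ of $\exit$.}
\end{equation}

\begin{example}[Running example]\label{ex-running}
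Let $V = \{x, y, z\}$ and $\mathcal{T} = \{\tau_1, \tau_2\}$, where
\begin{align*}
\stem &\equiv y = x^2 \land z = 0, \\
\tau_1 &\equiv x' = x + 1 \land y' = y + 2x + 1 \land z' = z, \\
\tau_2 &\equiv y = 0 \land x' = x \land y' = y \land z' = z + x, \\
\exit &\equiv x = 10.
\end{align*}
The pair $\psi_1 = y - x^2$, $\psi_2 = z$ is a complex invariant, since
the guard of $\tau_2$ forces $x = 0$.  The guard is tangent to the
invariant, and $\ideal{\psi_1, \psi_2, y} = \ideal{x^2, y, z}$ is not
radical.  This ideal does not contain $(x - 10)(z + x)$.  So the
condition of~\cite{LT14}, including its version with guards and two
conjuncts, rejects this invariant for multipliers of any degree.
\end{example}


\section{Polynomial Loop Invariants}
\label{sec-invariants}

We first describe the shape of our proofs, then the invariance condition
built from them, and then its soundness and completeness.

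\begin{definition}[Cascade]\label{def-cascade}
Let $f$ and $p = (p_1, \ldots, p_r)$ be polynomials in $\nu \geq 1$
variables, with given degree bounds $d_l \geq \max(1, \deg p_l)$.  An
\emph{$(N, e)$-cascade of length $K$ for $f$ over $p$} consists of
polynomials $u_i$, $a_{ij}$, $b_{il}$ such that $u_K = 1$ and
\begin{equation}\label{eq-cascade}
f \cdot u_i = \sum_{j < i} a_{ij} u_j + \sum_{l=1}^{r} b_{il} p_l
\qquad (1 \leq i \leq K),
\end{equation}
where $\deg u_i \leq N$, $\deg a_{ij} \leq e$ and
$\deg b_{il} \leq N + e - d_l$.  We call the $u_i$ the \emph{auxiliary
polynomials}.  With the hypotheses ordered so that
$d_1 \geq \dots \geq d_r$, we set
\[
m = \min(r, \nu), \qquad
N(p) = \sum_{l=1}^{m} (d_l - 1), \qquad
K(p) = \binom{N(p) + \nu}{\nu}.
\]
\end{definition}

\begin{lemma}\label{lem-cascade-sound}
If $f$ has a cascade over $p$, then $p \models_\complex f = 0$.
\end{lemma}
\begin{proof}
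At a common zero of $p$ with $f \neq 0$, the identities
\eqref{eq-cascade} give $u_1 = 0$, then $u_2 = 0$, and finally
$1 = u_K = 0$. \qed
\end{proof}

From now on, $\delta \geq 1$ bounds the degrees of the polynomials in
$L$, and $\Psi = (\Psi_1, \ldots, \Psi_k)$ is a tuple of templates over
$(A, V)$ of degree at most $d \geq 1$.  We put
$\Delta = \max(2, d, \delta)$.

\begin{definition}[Cascade Invariance Condition]\label{def-cic}
For templates $p$ and $f$, let $\casc(p; f)$ be the system
\eqref{eq-cascade} with $N = N(p)$, $K = K(p)$ and $e = d + \delta + 1$.
Here $d_l = \max(1, \deg p_l)$, $u_K = 1$, and all other $u_i$, $a_{ij}$,
$b_{il}$ are fresh generic templates of the permitted degrees.  The
\emph{cascade invariance condition} $\cic(L, \Psi)$ is the conjunction of
\begin{align*}
&\casc\big(\stem;\ \Psi_i(V)\big)
  && \text{for all } i, \\
&\casc\big(\Psi(V), \tau(V, V');\ s(V) \cdot \Psi_i(V')\big)
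  && \text{for all } i,\ \tau \in \mathcal{T},\ s \in \exit.
\end{align*}
We take $\nu = n$ in the first line and $\nu = 2n$ in the second.
\end{definition}

If the coefficients of $\Psi$ are linear in $A$, then $\cic(L, \Psi)$ is
a system of quadratic equations.  Setting $u_1 = \dots = u_{K-1} = 0$
leaves the requirement that $s(V)\Psi_i(V')$ be a combination of $\Psi$
and $\tau$.  Up to a factor that clears denominators, this is the
consecution of~\cite{LT14}.

\begin{example}\label{ex-running2}
In Example~\ref{ex-running}, let $s = x - 10$ and $\zeta = z' - z - x$.
The entailment for $\tau_2$ and $\psi_2$ has the conclusion $f = s z'$.
One hypothesis is quadratic and the others are linear, so $N = 1$.  The
auxiliary polynomials $u_1 = x$ and $u_2 = 1$ form a cascade:
\begin{align*}
f \cdot u_1 &= sx \cdot \zeta + sx \cdot \psi_2 + s \cdot y
  - s \cdot \psi_1, \\
f \cdot u_2 &= s \cdot u_1 + s \cdot \zeta + s \cdot \psi_2.
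\end{align*}
Leading zeros bring it to the prescribed length.
\end{example}

\begin{theorem}[Soundness]\label{thm-soundness}
If $\alpha$ is a real solution of $\cic(L, \Psi)$, then
$\tilde\alpha(\Psi)$ is a complex invariant of $L$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem-cascade-sound} to each cascade and use
\eqref{eq-consecution}. \qed
\end{proof}

Completeness depends on the converse of Lemma~\ref{lem-cascade-sound},
which we prove in Section~\ref{sec-cascades}.

\begin{theorem}[Cascade Nullstellensatz]\label{thm-cascade}
Let $\field$ be a subfield of $\complex$, let $f$ and $p$ be as in
Definition~\ref{def-cascade} with coefficients in $\field$, and let
$e \geq \max(d_1, \deg f + 1)$.  If $p \models_\complex f = 0$, then $f$
has an $(N(p), e)$-cascade of length $K(p)$ over $p$ with coefficients in
$\field$.
\end{theorem}

\begin{theorem}[Completeness in $\complex$]\label{thm-completeness}
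Let $L$ be any polynomial lasso program, and let $\alpha : A \to \reals$
be an assignment for which $\tilde\alpha(\Psi)$ is a complex invariant of
$L$.  Then $\alpha$ extends to a real solution of $\cic(L, \Psi)$.  The
condition satisfies the following bounds.
\begin{enumerate}
\item For a transition with $r_\tau$ equations, the auxiliary polynomials
  have degree at most
  $\min\{ k(d-1) + r_\tau(\delta - 1),\ 2n(\Delta - 1) \}$.
\item Every product in every identity has degree at most $(2n+2)\Delta$.
\item Each cascade has length at most $M = (9\Delta)^{2n}$.  If it has
  $r$ hypotheses, it introduces at most $(M + r + 1) M^2$ unknowns.
\end{enumerate}
\end{theorem}
\begin{proof}
By Definition~\ref{def-invariant} and \eqref{eq-consecution}, every
entailment in the condition holds over $\complex$ once $\alpha$ is
substituted.  The substitution cannot raise a degree, so the bounds $d_l$
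remain valid.  Hypotheses have degree at most $\max(d, \delta)$ and
conclusions have degree at most $d + \delta$.  Hence
$e = d + \delta + 1$ is admissible in Theorem~\ref{thm-cascade}, which we
apply with $\field = \reals$.  Different cascades have disjoint unknowns,
so their solutions combine.

Item 1 is immediate from the definition of $N(p)$.  For item 2, we have
\[
N + e \leq 2n(\Delta - 1) + 2\Delta + 1 \leq (2n+2)\Delta.
\]
The number of monomials of at most this degree in $2n$ variables is
\[
\binom{2n + (2n+2)\Delta}{2n} \leq \big(3(1 + 2\Delta)\big)^{2n} \leq M.
\]
This bounds both $K$ and the size of each template.  A cascade has at
most $K(K + r + 1)$ templates, which gives item 3. \qed
\end{proof}

We can now say what became of the five premises of~\cite{LT14}.
Transitions enter only as hypotheses, so determinism and the absence of
guards play no role, and denominators need not be cleared.  The auxiliary
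polynomials take the place of radicality.  Each generator of the exit
condition gets its own cascade.  No normal form is computed, so there is
no monomial ordering.

\begin{remark}\label{rem-substitution}
Suppose that $\tau$ consists of guards $h$ and polynomial updates
$V' = \varphi(V)$.  Then we may use the smaller system
$\casc(\Psi, h;\ s \cdot \Psi_i(\varphi))$ in $n$ variables, with
$e = (d+1)\delta + 1$.  Theorem~\ref{thm-cascade} shows that it is
complete as well.  For one conjunct and no guard its auxiliary
polynomials have degree at most $d - 1$.  Its identities then have degree
$O(d\delta)$ regardless of $n$, as do those of~\cite{LT14}.
\end{remark}


\section{Existence of Cascades}
\label{sec-cascades}

This section proves Theorem~\ref{thm-cascade}.  We first choose
convenient equations over $\complex$ and record their properties in
finitely many identities.  We then reduce these identities modulo a large
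prime, where the Cartier operator produces the auxiliary polynomials.

The case $f = 0$ is trivial, so let $f \neq 0$.  Write $N = N(p)$ and
$K = K(p)$.  In $S = \complex[x_0, \ldots, x_\nu]$ consider the forms
\[
P_l = x_0^{d_l} \, p_l(x / x_0), \qquad F = x_0^{e} \, f(x / x_0),
\]
and let $I = \ideal{P_1, \ldots, P_r}$.  Since $e > \deg f$, the form $F$
is divisible by $x_0$.  Hence $F$ vanishes at every zero of $I$ in
$\complex^{\nu+1}$, including those with $x_0 = 0$.

Given forms $g_1, g_2, \ldots$, we write $I_j = \ideal{g_1, \ldots, g_j}$,
with $I_0 = 0$.  We write $J_j$ for the ideal generated by the
$j \times j$ minors of the Jacobian matrix of $g_1, \ldots, g_j$.

\begin{lemma}[Preparation]\label{lem-preparation}
There are forms $g_1, \ldots, g_{m+1} \in I$, with $g_j$ of degree $d_j$
for $j \leq m$, integers $\mu, c \geq 1$, linear forms
$\lambda_{j,1}, \ldots, \lambda_{j,\nu+1-j}$ for $j \leq m$, and an ideal
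$B$, such that
\begin{enumerate}
\item[(a)] $F^\mu \in I_j + J_j$ for $1 \leq j \leq m$;
\item[(b)] $F^\mu [S]_c \subseteq I_{j-1} +
  F^\mu \ideal{g_j, \lambda_{j,1}, \ldots, \lambda_{j,\nu+1-j}}$
  for $1 \leq j \leq m$;
\item[(c)] $F^\mu \in B$ and $F B \subseteq g_{m+1} B + I_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j = 1, \ldots, \min(r, \nu+1)$ in turn, choose
$g_j = \sum_{l \geq j} c_{jl} P_l$ with general forms $c_{jl}$ of degree
$d_j - d_l$.  In particular, $c_{jj}$ is a nonzero constant, so
\[
I = \ideal{g_1, \ldots, g_j, P_{j+1}, \ldots, P_r}.
\]
Let $Y_j \subseteq \proj^\nu$ be the set where $g_1 = \dots = g_j = 0$
and $F \neq 0$.  The forms $P_j, \ldots, P_r$ have no common zero on
$Y_{j-1}$, because $F$ vanishes at the zeros of $I$.  By
Theorem~\ref{thm-bertini} and induction, $g_j$ vanishes transversally on
$Y_{j-1}$.  Thus $Y_j$ is empty or smooth of pure dimension $\nu - j$,
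and the Jacobian matrix of $g_1, \ldots, g_j$ has rank $j$ on it.  Let
$Q_j = I_j : F^\infty$.

Each of the three statements remains true when $\mu$ or $c$ is increased,
so we may treat them separately.

(a) The form $F$ vanishes at all zeros of $I_j + J_j$.  Now apply the
Nullstellensatz.

(b) The zero set of $Q_{j-1}$ in $\complex^{\nu+1}$ is the closure of the
cone over $Y_{j-1}$.  Its components have dimension $\nu + 2 - j$, and
$g_j$ vanishes identically on none of them.  So the zeros of
$Q_{j-1} + \ideal{g_j}$ form a cone of dimension at most $\nu + 1 - j$.
That many general linear forms $\lambda_{j,i}$ have no common zero on
this cone other than the origin.  Hence, for large $c$,
\[
[S]_c \subseteq Q_{j-1} +
\ideal{g_j, \lambda_{j,1}, \ldots, \lambda_{j,\nu+1-j}}.
\]
Multiply by $F^\mu$, where $\mu$ is so large that
$F^\mu Q_{j-1} \subseteq I_{j-1}$.

(c) If $r \leq \nu$, then $I_m = I$, and we take $g_{m+1} = 0$ and
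$B = I$.  Otherwise $m = \nu$.  The set $Y_m$ is then finite, say with
$c_0$ points, and $g_{m+1}$ has no zero on it.  By transversality $Q_m$
is radical, so it contains every form that vanishes on $Y_m$.  Fix
$\mu_0$ with $F^{\mu_0} Q_m \subseteq I_m$, and let $B$ be generated by
$F^{\mu_0} [S]_{c_0}$.  This ideal contains $F^{\mu_0 + c_0}$.

Forms of any degree at least $c_0$ take arbitrary values on chosen
representatives of the points of $Y_m$.  Since $e \geq d_{m+1}$, for each
$w \in [S]_{c_0}$ there is a form $w'$ of degree
$c_0 + e - d_{m+1} \geq c_0$ such that $F w - g_{m+1} w'$ vanishes on
$Y_m$.  Multiplying by $F^{\mu_0}$ gives
$F \cdot F^{\mu_0} w \in g_{m+1} B + I_m$. \qed
\end{proof}

The conclusions of Lemma~\ref{lem-preparation}, including $g_j \in I$,
are witnessed by finitely many polynomial identities.  Let
$R \subseteq \complex$ be a finitely generated ring containing all
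coefficients of the polynomials involved.  Under any homomorphism from
$R$ to a field, these conclusions remain true for the images, with the
same $\mu$ and $c$.  We keep the same symbols for the images.

\begin{lemma}[Filtration]\label{lem-filtration}
Map $R$ to a finite field $\kappa$ of characteristic $q > \mu e + c$, and
let now $S = \kappa[x_0, \ldots, x_\nu]$.  There is a chain of
homogeneous ideals
\[
S = E_0 \supseteq E_1 \supseteq \dots \supseteq E_\ell = I
\]
such that, for each $i < \ell$, we have $F E_i \subseteq E_{i+1}$, and
$E_i$ is generated by $E_{i+1}$ and forms of degree at most $N$.
\end{lemma}
\begin{proof}
Put $G_j = (g_1 \cdots g_{j-1})^{q-1}$ for $1 \leq j \leq m + 1$.  For
$i < j$, the product $g_i G_j$ is divisible by $g_i^q$.  So
Lemma~\ref{lem-cartier} gives
\begin{equation}\label{eq-absorb}
\cart(I_{j-1} G_j) \subseteq I_{j-1} \subseteq I.
\end{equation}
For $1 \leq j \leq m$ and $0 \leq t \leq q$, define the homogeneous ideal
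\[
E_{j,t} = I + \cart\big(F^\mu G_j g_j^t \, S\big).
\]
These ideals decrease with $t$.  We have $E_{j,q} = I$, and
$E_{j,q-1} = E_{j+1,0}$ for $j < m$.  Our chain is
\[
S \supseteq E_{1,0} \supseteq \dots \supseteq E_{1,q-1} = E_{2,0}
\supseteq \dots \supseteq E_{m,q-1} \supseteq E_{m,q} = I.
\]

\emph{Step 1: generators.}
The ideal $S$ is generated by $1$.  Fix $j \leq m$ and $t \leq q - 1$,
and write $\lambda$ for the tuple of the $\nu + 1 - j$ forms
$\lambda_{j,i}$.  By (b) and induction on the degree of a form $h$, the
product $F^\mu h$ is congruent modulo $I_{j-1} + F^\mu \ideal{g_j}$ to a
sum of terms $F^\mu \lambda^\gamma w$, where $w$ is a form of degree less
than $c$.

Multiply this congruence by $G_j g_j^t$ and apply $\cart$.  The part in
$I_{j-1}$ goes into $I$ by \eqref{eq-absorb}.  The part in
$F^\mu \ideal{g_j}$ goes into $E_{j,t+1}$.  In the other terms write
$\gamma = q\gamma' + \beta$ with $0 \leq \beta_i \leq q - 1$, and move
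$\lambda^{\gamma'}$ out of $\cart$.  This shows that $E_{j,t}$ is
generated by $E_{j,t+1}$ and the forms
$\cart(F^\mu G_j g_j^t \lambda^\beta w)$.  By Lemma~\ref{lem-cartier},
their degrees are at most
\begin{align*}
&\frac{\mu e + c + (q-1)(d_1 + \dots + d_j) + (q-1)(\nu+1-j)
  - (q-1)(\nu+1)}{q} \\
&\qquad = \frac{\mu e + c}{q} + \frac{q-1}{q} \sum_{i=1}^{j} (d_i - 1)
  \;<\; 1 + N.
\end{align*}
Degrees are integers, so they are at most $N$.

\emph{Step 2: $F S \subseteq E_{1,0}$.}
This holds because $F = \cart\big(F^q (x_0 \cdots x_\nu)^{q-1}\big)$ and
$q \geq \mu$.

\emph{Step 3: $F E_{j,t} \subseteq E_{j,t+1}$ for $t \leq q - 2$.}
For a set $T$ of $j$ variables, let $v_T(h)$ be the Jacobian determinant
of $g_1, \ldots, g_{j-1}, h$ with respect to $T$.  The map $v_T$ is a
derivation that annihilates $g_1, \ldots, g_{j-1}$ and all $q$-th powers.
Expansion along the last row gives
$v_T(h) = \sum_{x \in T} w_x \, \partial h / \partial x$.  The cofactors
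$w_x$ satisfy $\sum_{x \in T} \partial w_x / \partial x = 0$, because the
differential form $dg_1 \wedge \dots \wedge dg_{j-1}$ is closed.  Thus
$v_T(h) = \sum_{x \in T} \partial (w_x h) / \partial x$, and
Lemma~\ref{lem-cartier} gives $\cart(v_T(h)) = 0$ for all $h$.  Applied
to $F^q a \, G_j g_j^{t+1}$, where $a \in S$ is arbitrary, this yields
\begin{equation}\label{eq-parts}
(t+1) \, \cart\big(F^q a \, v_T(g_j) \, G_j g_j^t\big)
= - \cart\big(F^q \, v_T(a) \, G_j g_j^{t+1}\big) \in E_{j,t+1}.
\end{equation}

Now let $h \in S$.  The polynomials $v_T(g_j)$ generate $J_j$, so (a)
gives a representation
\[
F^\mu h = \sum_T a_T \, v_T(g_j) + a' g_j + a''
\quad \text{with } a'' \in I_{j-1}.
\]
Insert it into the right-hand side of
\[
F \cdot \cart\big(F^\mu h \, G_j g_j^t\big)
= \cart\big(F^q \cdot F^\mu h \cdot G_j g_j^t\big).
\]
The terms with $a_T$ lie in $E_{j,t+1}$ by \eqref{eq-parts}, since
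$t + 1$ is invertible in $\kappa$.  The term with $a'$ lies in
$E_{j,t+1}$ since $q \geq \mu$.  The term with $a''$ lies in $I$ by
\eqref{eq-absorb}.

\emph{Step 4: $F E_{m,q-1} \subseteq I$.}
Iterating (c) gives $F^{q + \mu} \in g_{m+1}^q B + I_m$.  Together with
\eqref{eq-absorb} for $j = m + 1$, this shows
\[
F \cdot \cart(F^\mu G_{m+1} h) = \cart(F^{q+\mu} G_{m+1} h)
\in \ideal{g_{m+1}} + I_m \subseteq I
\]
for every $h \in S$.

Steps 1 to 4 cover every link of the chain. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm-cascade}]
First work over a field $\kappa$ as in Lemma~\ref{lem-filtration}.  Each
$E_i$ is generated by $I$ and forms of degree at most $N$.  Hence
\[
F \cdot [E_i]_N \subseteq [E_{i+1}]_{N+e}
= [S]_e \cdot [E_{i+1}]_N + \sum_l [S]_{N+e-d_l} \cdot P_l,
\]
where a product of spaces denotes the span of the products.  Take a basis
of $[E_\ell]_N$ and extend it successively to bases of
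$[E_{\ell-1}]_N, \ldots, [E_0]_N = [S]_N$.  We can include $x_0^N$ at the
first stage whose space contains it.  The basis has $K$ elements, and $F$
times each of them is a combination of the $P_l$ and earlier basis
elements, with multipliers of the required degrees.  Delete the elements
after $x_0^N$, put as many zeros in front, and substitute $x_0 = 1$.  The
result is an $(N, e)$-cascade of length $K$ over $\kappa$.

The coefficients of such cascades are the solutions of one finite system
of polynomial equations over $R$, which does not depend on $\kappa$.  By
Lemma~\ref{lem-transfer} there is an $(N, e)$-cascade of length $K$ over
$\complex$.

It remains to descend to $\field$.  Let $W_b$ be the space of polynomials
in $\field[x_1, \ldots, x_\nu]$ of degree at most $b$.  Define $U_0 = 0$
and
\begin{equation}\label{eq-iteration}
U_{i+1} = \Big\{ u \in W_N \;\Big|\;
f u \in W_e \cdot U_i + \sum_l W_{N+e-d_l} \cdot p_l \Big\}.
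\end{equation}
These subspaces increase with $i$.  They are defined by sums, images and
preimages under $\field$-linear maps, so their construction commutes with
the extension of scalars to $\complex$.  By induction, the complex
cascade satisfies $u_i \in U_i \otimes \complex$.  Therefore
$1 \in U_K$.  Choose a basis of $U_K$ that contains $1$ and is adapted to
$U_1 \subseteq \dots \subseteq U_K$.  It has at most $\dim W_N = K$
elements.  Truncating and padding it as above gives a cascade over
$\field$. \qed
\end{proof}

\begin{remark}\label{rem-linear-algebra}
The proof shows that $p \models_\complex f = 0$ holds exactly if the
iteration \eqref{eq-iteration} reaches $1$.  A given invariant of a given
program can thus be checked, and its cascades found, by linear algebra in
degree at most $(2n+2)\Delta$.  The finite fields are needed only in the
proof.

For $f = 1$ and $e = d_1$, each $u_i$ is obtained from the hypotheses and
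earlier $u_j$ by additions and multiplications alone.  So every
unsolvable system of degree at most $d \geq 1$ in $\nu$ complex variables
has a polynomial calculus refutation of degree at most
$(\nu+1)(d-1) + 1$.  This is Macaulay's bound, here without any
assumption on the zeros at infinity.
\end{remark}


\section{Synthesis}
\label{sec-synthesis}

In a \emph{synthesis problem} $(C, L, \post)$, the stem and the
transitions of $L$ are templates over a set $C$ of synthesis variables,
and $\post$ is an algebraic assertion over $V$.  An assignment $\alpha$
to $C$ gives a program $L_\alpha$, which is required to be partially
correct for $\post$.  We let $\delta$ bound the degrees in $\post$ too.

\begin{definition}[Cascade Synthesis Condition]\label{def-csc}
The \emph{cascade synthesis condition} for $(C, L, \post)$ and $\Psi$ is
\[
\cic(L, \Psi) \land \bigwedge_{f \in \post} \casc(\Psi, \exit;\ f).
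\]
\end{definition}

Its shape depends only on the degrees of the templates.  In particular,
no case distinction on the values of $C$ is needed to write it down.

\begin{theorem}[Synthesis Soundness and Completeness in $\complex$]
\label{thm-synthesis}
An assignment $\alpha : A \cup C \to \reals$ extends to a real solution
of the cascade synthesis condition if and only if $\tilde\alpha(\Psi)$ is
a complex invariant of $L_\alpha$ and
$(\tilde\alpha(\Psi), \exit) \models_\complex \post$.  In this case
$L_\alpha$ is partially correct for $\post$.  The bounds of
Theorem~\ref{thm-completeness} continue to hold.
\end{theorem}
\begin{proof}
Substitute $\alpha$.  The degree bounds $d_l$ remain valid, so
Lemma~\ref{lem-cascade-sound} and Theorem~\ref{thm-cascade} show that
each cascade system is solvable exactly if its entailment holds over
$\complex$.  This proves the equivalence.  The last point of a finite
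execution satisfies both the invariant and $\exit$, hence $\post$.  The
new cascades have $\nu = n$ and $N \leq n(\Delta - 1)$, so the earlier
estimates apply to them. \qed
\end{proof}

\begin{example}\label{ex-running3}
Replace the last update of $\tau_2$ in Example~\ref{ex-running} by
$z' = z + c_1 x + c_2$, and let $\post \equiv y = 100 \land z = 0$.  For
the invariant $(y - x^2, z)$, the synthesis condition is solvable exactly
if $c_2 = 0$.  Consecution by ideal membership would also force
$c_1 = 0$, and so would miss correct programs.
\end{example}


\section{Lower Bounds}
\label{sec-lower-bounds}

Both bounds in this section adapt the classical examples for the
effective Nullstellensatz, which go back to Masser and Philippon
(see~\cite{Brownawell87,Kollar88}).  The first shows that $N(p)$ cannot
be lowered, even if the multipliers and the length are unrestricted.

\begin{theorem}[Optimality]\label{thm-optimal}
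For all $\nu, r \geq 1$ and $d_1 \geq \dots \geq d_r \geq 1$, there are
polynomials $p$ with these degree bounds and a linear polynomial $f$ such
that $p \models_\complex f = 0$ and the following holds.  Every cascade
for $f$ over $p$ has an auxiliary polynomial of degree at least $N(p)$,
and its length is at least $d_1 \cdots d_m$.
\end{theorem}
\begin{proof}
Take $p_1 = x_1^{d_1}$, $p_l = x_{l-1} - x_l^{d_l}$ for
$2 \leq l \leq m$, $p_l = 0$ for $l > m$, and $f = x_m$.  Every zero of
$p$ has $x_1 = \dots = x_m = 0$.  Let $T = d_1 \cdots d_m$ and
$w_l = d_{l+1} \cdots d_m$.  Consider the homomorphism $\phi$ to
$\complex[t]/\ideal{t^T}$ that sends $x_l$ to $t^{w_l}$ for $l \leq m$
and the other variables to $0$.  It annihilates $p$ and sends $f$ to $t$.

Suppose that $\phi$ sends a monomial to $t^{T-1}$.  Replacing a factor
$x_l^{d_l}$ by $x_{l-1}$, for $l \geq 2$, preserves its image and does
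not raise its degree.  Repeated replacement ends with a monomial whose
$l$-th exponent is less than $d_l$ for all $l$; for $l = 1$ this holds
because the image is nonzero.  These exponents are the digits of $T - 1$
in the mixed radix $(d_1, \ldots, d_m)$, so they equal $d_l - 1$.  Hence
the original monomial has degree at least $N(p)$.

Assume now that all auxiliary polynomials of a cascade have degree less
than $N(p)$.  If $\phi(u_j) = 0$ for $j < i$, then \eqref{eq-cascade}
gives $t \, \phi(u_i) = 0$, so $\phi(u_i)$ is a scalar multiple of
$t^{T-1}$.  By the previous paragraph it is zero.  Induction yields
$\phi(1) = \phi(u_K) = 0$, which is false.

Finally, \eqref{eq-cascade} gives $t^i \phi(u_i) = 0$ by induction.  So
$t^K = 0$, and $K \geq T$. \qed
\end{proof}

\begin{remark}
This situation arises even in linear loops without guards.  For
$n \geq 2$, take the origin as the stem, the exit condition $1 = 0$, and
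the transition $x_1' = x_n$, $x_2' = \dots = x_n' = 0$.  The system $p$
above, with $m = n$ and all $d_l = d$, is a complex invariant.  After the
updates are substituted, the conclusion $p_2(V')$ becomes $x_n$.  So
consecution needs auxiliary polynomials of degree $n(d-1)$, which is the
value that Definition~\ref{def-cic} prescribes.
\end{remark}

The second bound shows that single identities cannot replace cascades.
It allows powers of the conclusion and an arbitrary choice of the
invariant.

\begin{theorem}[Ideal Membership Needs Exponential Degree]
\label{thm-one-step}
Let $n, \delta \geq 2$.  There is a program with $n + 1$ variables and
degree $\delta$, with one deterministic transition $\tau$ and exit
condition $s = 0$, that has the following properties for the post
condition $1 = 0$.
\begin{enumerate}
\item The cascade synthesis condition is solvable with a linear invariant
  and identities of degree at most $(2n+4)\delta$.
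\item Let $\psi_1, \ldots, \psi_k$ be any polynomials that vanish on the
  stem.  Suppose that for each $i$ some power
  $(s(V) \psi_i(V'))^{\rho_i}$ with $1 \leq \rho_i \leq \rho$ is a
  combination of $\psi(V)$ and $\tau$, and that $1$ is a combination of
  $\psi$ and $s$.  If all multipliers have degree at most $D$, then
  $(\rho + 1) D \geq (\delta - 1)\delta^{n-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The variables are $x_1, \ldots, x_n, y$.  The stem is $y = 0$, and
$s = y - 1$.  The transition has the updates $x' = x$, $y' = 1$ and the
guards
\[
x_1^\delta = 0, \qquad
x_{l-1} = x_l^\delta \ \ (2 \leq l \leq n - 1), \qquad
x_{n-1} x_n^{\delta-1} = 1.
\]
The guards have no common complex zero.  So $y$ is a complex invariant,
and it contradicts the exit condition.  Item 1 follows from
Theorem~\ref{thm-synthesis}.

For item 2, let $T = (\delta - 1)\delta^{n-1}$ and assume $D \leq T$, as
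otherwise there is nothing to prove.  Consider the curve $x(t)$ with
$x_n = 1/t$ and $x_l = t^{(\delta-1)\delta^{n-1-l}}$ for $l < n$.  On it,
$x_1^\delta = t^T$ and all other guards hold.  Every multiplier has order
at least $-D$ at $t = 0$.

Substitute $x = x' = x(t)$, $y = 0$ and $y' = 1$ in the identity for
$\psi_i$.  Then $s = -1$, and all hypotheses vanish except $x_1^\delta$.
Hence $\psi_i(x(t), 1)$ has order at least $(T - D)/\rho$.  Next
substitute $x = x(t)$ and $y = 1$ in the representation of $1$.
Comparing orders gives $0 \geq (T - D)/\rho - D$. \qed
\end{proof}


\section{Conclusion}
\label{sec-conclusion}

We replaced ideal membership by cascades in the invariance condition for
polynomial lasso programs.  The new condition accepts exactly the
instances of a template that are invariants over the complex numbers,
with none of the five premises of the earlier completeness theorem
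(Theorems~\ref{thm-soundness} and~\ref{thm-completeness}).  Its degree is
linear in the degrees of the program and the invariant, and at most
linear in the number of variables.  The degree of the auxiliary
polynomials is optimal in the worst case, and ideal membership can
require exponentially more.  The same construction makes synthesis
complete relative to complex invariants that fit the template
(Theorem~\ref{thm-synthesis}).

We have not implemented the method.  Since every cascade is sound, an
implementation could begin with length one and lengthen it only on
failure.  Our arguments do not settle whether an analogue of linear
degree exists for invariants that are inductive only over the reals, or
for programs with inequalities.


\end{document}
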